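# The Price of Tuning Federated Averaging Without Validation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Online tuners for Federated Averaging (FedAvg) choose the learning rate, the number of local steps and the batch size from the same data that trains the model. We study what this costs in test loss. We assume smooth convex losses, bounded gradient noise and heterogeneity at the optimum, learning rates of at most $1/L$, and caps on local work and total training time. Any tuner that does not see future minibatches or client samples then pays at most $\tilde O(LVR/\nu)$ beyond its training loss and the usual fixed-schedule terms. Here $R$ is the number of rounds, $\nu$ is the total number of examples, and $V$ bounds the mean squared distance to the optimum up to a constant. The bound is independent of the dimension.

Over a polynomial range of $R$ we match this price, up to logarithms, on a high-dimensional instance. The instance uses full gradients and at most two local steps, and its tuner minimizes the training loss exactly. With unit noise and $R=\nu^{5/8}$, every fixed schedule in the search space has expected excess risk $O(\nu^{-1/2})$, while the tuned schedule has $\tilde\Omega(\nu^{-3/8})$.

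## 1 Introduction

In federated learning (FL), each training run is paid for in communication, so repeated trials are an expensive way to choose hyperparameters. FATHOM (Kan, 2022) avoids them by adjusting the client learning rate, the number of local steps and the batch size of FedAvg (McMahan et al., 2017) in every round. Its objective is the training loss, minimized jointly over the model and the hyperparameters, so it also needs no validation set.

This leaves a statistical question open. The goal is low test loss, but the convergence bound given for FATHOM concerns the training objective. Standard generalization bounds for gradient methods assume that the schedule was fixed before the data were seen. An online tuner instead makes three data-dependent decisions per round. How many such decisions can it make before the model overfits?

Below we review earlier work, introduce our main tool, and state an upper and a lower bound. All proofs are in the Appendix. We make three contributions, all for smooth convex losses.

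- **An upper bound for every tuner** (Theorem 2). Under Assumptions 1–3, tuning adds $\tilde O(LVR/\nu)$ to the expected excess risk. The result covers heterogeneous clients, local steps, minibatches and client sampling.
- **A safe number of rounds** (Corollary 2.1). Suppose in addition that $\eta_tK_t\le 1/L$ and that the tuner uses at least half of its time budget. For $R\le\sqrt\nu$, the averaged model keeps the fixed-schedule guarantee up to logarithms, whatever the tuner does.
- **A matching lower bound** (Theorem 3). Let $T$ bound the sum of all local step sizes, with $L=2$. For $T\le R\le T^{3/4}\nu^{1/4}$, the exact solution of the joint training objective can have excess risk $\tilde\Omega(R/\nu)$.

## 2 Related Work and Justifications for a New Analysis

FATHOM builds on hypergradient descent (Baydin et al., 2018), whereas FedEx (Khodak et al., 2021) evaluates hyperparameters on held-out data. For schedules fixed in advance, dimension-free risk bounds follow from algorithmic stability (Hardt et al., 2016; Lei and Ying, 2020). Such bounds are known for local SGD and FedAvg (Lei et al., 2023; Sun et al., 2023). They do not apply directly to a tuner, because replacing one example may change all of its later decisions.

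The standard remedy is a union bound over the tuner's possible outputs (Dwork et al., 2015). For a $\gamma$-uniformly stable algorithm, confidence $1-e^{-H}$ costs about $\gamma H$ (Bousquet et al., 2020; Klochkov and Zhivotovskiy, 2021). This product cannot be avoided under uniform stability alone (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026). For full gradients and Lipschitz losses with unit constants, $\gamma\asymp T/\nu$ and $H\approx R$. The resulting bound is $1/T+TR/\nu$, which is no better than $\nu^{-1/3}$ when $R\ge T$. We remove the factor $T$ from the second term, recovering the rate $\nu^{-1/2}$, and show that what remains is real.

Several ingredients have precedents. Holdout sets that exist only in the analysis appear in Liang and Barber (2023), who use stability under changes to many examples. Working with the square root of a smooth loss follows Srebro et al. (2010). In the lower bound, the penalty that is invisible to the training sample is in the style of Shalev-Shwartz et al. (2010) and Feldman (2016). Writing the sample into the iterate and decoding it with a maximum follows Schliserman et al. (2024). Giving nearby data sets different short labels is the coloring idea of Orlitsky (1991). The new difficulty is that our loss is smooth and each fixed schedule generalizes, so the information needed to overfit must pass through the learning rates.

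## 3 Methodology

### 3.1 Problem Definition

Each of $m$ clients holds $n$ examples. Client $i$ draws its examples $z_{ij}$ from $\mathcal D_i$, and all $\nu=mn\ge4$ examples are independent. We call the whole sample $S$. For a loss $\ell(x;z)$, let

$$F_i(x)=\mathbb E_{z\sim\mathcal D_i}\ell(x;z),\qquad f_i(x)=\frac1n\sum_{j}\ell(x;z_{ij}),\qquad F=\frac1m\sum_iF_i,\qquad f=\frac1m\sum_if_i .$$

Thus $f$ is the training loss and $F$ is the test loss. We assume that $F$ has a minimizer $x_*$, and call $F(x)-F(x_*)$ the excess risk. The letters $C$ and $c$ denote positive absolute constants.

### 3.2 FedAvg and the Tuning of Its Hyperparameters

**FedAvg.** Round $t=0,\dots,R-1$ has hyperparameters $(\eta_t,K_t,B_t)$ and a uniformly random cohort of $m_0$ distinct clients. Each of them sets $x_t^{i,0}=x_t$ and takes $K_t$ steps

$$x_t^{i,k+1}=x_t^{i,k}-\eta_t\,g_t^{i,k}(x_t^{i,k}).$$

Here $g_t^{i,k}$ is the gradient on $B_t$ local examples drawn with replacement, and $B_t=\infty$ means $\nabla f_i$. The server sets $x_{t+1}$ to the cohort average of the $x_t^{i,K_t}$. We call $\tau_t=\eta_tK_t$ the *duration* of the round, and the sequence $\theta=(\eta_t,K_t,B_t)_{t<R}$ a *schedule*.

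**Online tuning.** A *tuner* chooses $(\eta_t,K_t,B_t)$ as any measurable function of $S$, its own coins, and the minibatches and cohorts of earlier rounds. Its schedule always lies in a *search space* $\Theta$ that does not depend on $S$. Hypergradient rules such as FATHOM are tuners.

**Joint optimization.** With full gradients and full participation, the final model $x_R(\theta)$ is determined by $S$ and $\theta$. The objective of Kan (2022), read as a choice among schedules, is then

$$\hat\theta\in\arg\min_{\theta\in\Theta}f(x_R(\theta)).\tag{1}$$

This rule is also a tuner.

### 3.3 Our Method: Virtual Holdout Sets

In the analysis, we delete a random fraction $p$ of the sample and replay the tuner's schedule. The replay depends on the deleted examples only through that schedule, so those examples can validate it.

No single value of $p$ gives the bound we need. A small holdout set misses rare losses, and a large one moves the model too far. We therefore use a different holdout size for each quantile of the loss.

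**Theorem 1.** *Let $S=(z_1,\dots,z_\nu)$ have independent entries with laws $P_j$, and let $P$ be the average of these laws. Let $\omega$ be independent of $S$, and let $\hat x=\hat x(S,\omega)$. Let $\phi(x;z)\ge0$ be $\beta$-Lipschitz in $x$, with $\phi(x_*;z)=0$.*

*For $p\in[1/\nu,1/4]$, let $I$ contain each index independently with probability $p$, independently of $(S,\omega)$. Suppose that $x^p=x^p(S,\omega,I)$ always belongs to a list of at most $e^H$ points determined by $p$, $I$, $\omega$ and $(z_j)_{j\notin I}$. All maps are assumed jointly measurable. Put $\rho_p^2=\mathbb E[\|\hat x-x^p\|^2\mid S,\omega]$.*

*Let $\epsilon\in(0,1/4]$, $\delta\in(0,1)$ and $\mu=8\epsilon^{-2}(H+\log(4\nu/\delta))$. With probability at least $1-\delta$,*

$$\sqrt{\mathbb E_{z\sim P}\,\phi(\hat x;z)^2}\le\sqrt{\frac{\sum_j\phi(\hat x;z_j)^2}{(1-3\epsilon)\nu}}+\beta\sqrt{\frac\mu\nu}\left(3\|\hat x-x_*\|+4\sqrt{\int_{1/\nu}^{1/4}\frac{\rho_p^2}{p^2}\,dp}\right).$$

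The proof is in Appendix A. For tuned FedAvg we will show that $\mathbb E\rho_p^2\le CpV$, so the integral costs only a logarithm.

## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 1.** (Smooth Convex Loss) Each $\ell(\cdot\,;z)$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** (Bounds at the Optimum) For some $D>0$, $\|x_0-x_*\|\le D$. For every $i$, $\|\nabla F_i(x_*)\|\le\zeta$, and $\|\nabla\ell(x_*;z)-\nabla F_i(x_*)\|\le\sigma$ for $\mathcal D_i$-almost every $z$.

Let $\pi=0$ under full participation and $\pi=1/m_0$ otherwise. Put $\kappa_t=\pi+L\eta_t(K_t-1)$.

**Assumption 3.** (Search Space) There are numbers $0<T\le\nu/L$, $W_1$ and $W_2$ such that every schedule in $\Theta$ satisfies $0\le\eta_t\le1/L$, $(L\tau_t)^2\le\min\{n,K_tB_t\}$, and

$$\sum_t\tau_t\le T,\qquad\sum_t\Big(\frac1m+\kappa_t\Big)\frac{\eta_t\tau_t}{B_t}\le W_1,\qquad\sum_t\kappa_t\tau_t^2\le W_2 .$$

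The two per-round conditions hold whenever $\tau_t\le1/L$. Define

$$V=\underbrace{D^2}_{\text{progress}}+\underbrace{\sigma^2T^2/\nu}_{\text{finite sample}}+\underbrace{\sigma^2W_1}_{\text{minibatches}}+\underbrace{(\zeta^2+\sigma^2/n)W_2}_{\text{drift and cohorts}}.\tag{2}$$

For constant hyperparameters and full participation,

$$\frac VT=\frac{D^2}{\eta KR}+\frac{\sigma^2\eta KR}{\nu}+\frac{\eta\sigma^2}{mB}+L\eta^2(K-1)\Big(\frac{\sigma^2}B+K\zeta^2+\frac{K\sigma^2}{n}\Big).$$

This has the form of the usual convex FedAvg rate (Khaled et al., 2020; Koloskova et al., 2020), together with the usual stability term.

### 4.2 Risk Bounds

Let $\Gamma=1+T(\sigma+\zeta)/D$, and let $J<\infty$ be the number of pairs $(K,B)$ used in $\Theta$. Learning rates may be real numbers. Define

$$H=\min\{\log|\Theta|,\ R\log(5\nu^2\Gamma RJ)\},\qquad\mathcal P=\frac{LV\,(H+\log(\nu R\Gamma))\log\nu}{\nu}.$$

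Thus $\mathcal P=\tilde O(LVR/\nu)$, where the tilde hides logarithms of $\nu$, $R$, $J$ and $\Gamma$.

**Theorem 2.** *Under Assumptions 1–3, for every tuner and every $\epsilon\in(0,1]$,*

$$\mathbb E[F(x_R)-F(x_*)]\le(1+\epsilon)\,\mathbb E[f(x_R)-f(x_*)]+\frac{20V}{T}+\frac{C}{\epsilon^3}\mathcal P .$$

**Corollary 2.1.** *Suppose also that every schedule has $\tau_t\le1/L$ and $\sum_t\tau_t\ge T/2$. Let $\bar x$ be the time average of the global model over the first $T/2$ units of time, where $x_t$ is held for time $\tau_t$. For every tuner,*

$$\mathbb E[F(\bar x)-F(x_*)]\le C\,(V/T+\mathcal P).$$

Both proofs are in Appendix B.

**Remark 1.** In Corollary 2.1 we have $LT\le2R$, so the bound is $C(V/T)(1+\tilde O(R^2/\nu))$. Up to logarithms, $\sqrt\nu$ rounds of arbitrary tuning are free. For example, take $L=D=\sigma=1$, $\zeta\le\nu^{-1/4}$, $m\le\sqrt\nu$, full participation, $K_tB_t\ge\sqrt\nu$ and $R\asymp T=\sqrt\nu$. Then $V=O(1)$, and every tuner attains $\tilde O(\nu^{-1/2})$.

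**Remark 2.** The price counts decisions. If the hyperparameters are chosen from a grid of size $G$ at only $N$ prescribed rounds, then $H\le N\log G$. A long run can therefore be protected by tuning less often.

## 5 Worst-Case Evaluation

We now show that rule (1) itself can pay the price $\mathcal P$.

**Theorem 3.** *Let $R\ge C$, let $m\le R$ be even, and let $\nu=mn\ge2R$. Let $T$ satisfy*

$$1\le T\le R\le T^{3/4}\nu^{1/4}.$$

*There are a problem, in dimension $e^{O(\nu\log\nu)}$, and a finite search space $\Theta$ that satisfy Assumptions 1–3 with*

$$L=2,\quad D=1,\quad\sigma=\sqrt\nu/T,\quad\zeta\le CRT^{-3/2}\log^{3/2}R,\quad V\le C\log^3R .$$

*All schedules use full gradients, full participation and the same sequence $K_t\in\{1,2\}$, and they have $\tau_t\le1/L$. Moreover:*

1. *For each fixed $\theta\in\Theta$,*
$$\mathbb E[F(x_R(\theta))-F(x_*)]\le C\Big(\frac1T+\frac{\log^5\nu}{\nu}\Big).$$
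2. *With probability at least $1/2$, every solution $\hat\theta$ of (1) satisfies $f(x_R(\hat\theta))\le f(x_*)$ and*
$$F(x_R(\hat\theta))-F(x_*)\ge\frac{cR}{\nu\log^2\nu}.$$

The proof is in Appendix C. In this range, whenever $\mathcal P$ is the dominant term of Theorem 2, it is sharp up to logarithms.

| $T$ | $R$ | $\sigma$ | Any fixed schedule, at most | Rule (1), at least |
|---|---|---|---|---|
| $\nu^{1/2}$ | $\nu^{1/2}$ | $1$ | $\nu^{-1/2}$ | $\nu^{-1/2}$ |
| $\nu^{1/2}$ | $\nu^{5/8}$ | $1$ | $\nu^{-1/2}$ | $\nu^{-3/8}$ |
| $\nu/2$ | $\nu/2$ | $2\nu^{-1/2}$ | $\nu^{-1}$ | $1$ |

*Table 1: Expected excess risk in Theorem 3, up to logarithms.*

The construction turns learning rates into instructions. The first local step moves each client to a point that depends on $\eta_t$, and that point selects the gradient used by the second step. The tuner can thus write about $R/\log R$ bits into the model.

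These bits are too few to describe the sample. However, training already leaves a faint record of the sample in the model, and the tuner adds check bits to that record. Together they separate different samples well enough for a convex loss to decode $S$. The model then moves in a direction that only unseen examples penalize.

## 6 Conclusion and Future Work

For smooth convex FedAvg under Assumptions 1–3, a round of tuning on the training data costs at most $\tilde O(LV/\nu)$ in test loss. In the range of Theorem 3, minimizing the training loss can incur this full cost.

We do not determine the worst-case price when $R>(LT)^{3/4}\nu^{1/4}$. Our lower bound concerns the exact solution of (1), and it does not show that FATHOM's particular update rule overfits. That question remains open, as does the non-convex case.

## Appendix A: Proofs for Section 3

Notation introduced in an appendix is local to it.

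**Proof of Theorem 1.** For $u\in(0,1)$, let $Q(u)=\max\{s:P(\phi(\hat x;z)\ge s)\ge u\}$. Let $\hat Q(u)$ be the $(\lfloor u\nu\rfloor+1)$-th largest of the values $\phi(\hat x;z_j)$. Then $\int_0^1Q^2$ and $\int_0^1\hat Q^2$ are the population and sample means of $\phi(\hat x;\cdot)^2$.

Fix $u\in[4\mu/\nu,1)$ and take $p=\mu/(u\nu)$.

*Step 1: validating the list.* Suppose $|I|\ge(1-\epsilon)\mu$. For each $y$ in the list, let

$$s(y)=\max\Big\{s:\sum_{j\in I}P_j(\phi(y;z)\ge s)\ge(1-\epsilon)\mu\Big\}.$$

Let $\mathcal G$ be the event that, for every such $y$, at least $(1-2\epsilon)\mu$ indices $j\in I$ satisfy $\phi(y;z_j)\ge s(y)$. If $|I|<(1-\epsilon)\mu$, we declare $\mathcal G$ true.

Condition on $I$, $\omega$ and the retained examples. The list is then fixed, and the deleted examples are independent. Chernoff's inequality and a union bound give

$$\Pr(\mathcal G^c)\le e^{H-\epsilon^2\mu/4}\le\delta/(4\nu).$$

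Call $u$ *bad* if $\Pr(\mathcal G^c\mid S,\omega)>1/4$. By Markov's inequality, each $u$ is bad with probability at most $\delta/\nu$. By Fubini's theorem and Markov's inequality again, with probability at least $1-\delta$ the bad values have Lebesgue measure at most $1/\nu$.

*Step 2: comparing quantiles.* Fix $(S,\omega)$ and a value $u$ that is not bad. Only $I$ is now random. Let $A$ index the $\lfloor(1-3\epsilon)u\nu\rfloor$ largest values $\phi(\hat x;z_j)$, and put

$$X=\sum_{j\in I}P_j(\phi(\hat x;z)\ge Q(u)),\qquad Y=|I\cap A|.$$

We have $\mathbb EX\ge\mu$ and $\mathbb EY\le(1-3\epsilon)\mu$, and each variance is at most the corresponding mean. Consider the four events

$$\mathcal G,\qquad\|\hat x-x^p\|\le2\rho_p,\qquad X\ge(1-\epsilon)\mu,\qquad Y<(1-2\epsilon)\mu .$$

The first two each fail with probability at most $1/4$. By Chebyshev's inequality, the last two each fail with probability at most $1/(\epsilon^2\mu)\le1/8$. Hence some $I$ satisfies all four.

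For this $I$, the second and third events give $s(x^p)\ge Q(u)-2\beta\rho_p$. The first and fourth give an index $j\notin A$ with $\phi(x^p;z_j)\ge s(x^p)$. Therefore $\phi(\hat x;z_j)\ge Q(u)-4\beta\rho_p$, and so

$$Q(u)\le\hat Q((1-3\epsilon)u)+4\beta\rho_{\mu/(u\nu)} .$$

*Step 3: integrating.* The remaining values of $u$ have measure at most $5\mu/\nu$, and on them $Q(u)\le\beta\|\hat x-x_*\|$. Apply the triangle inequality in $L^2(0,1)$ and substitute $u=\mu/(p\nu)$. ∎

## Appendix B: Proofs for Section 4

We use three standard facts about a convex $L$-smooth function $g$:

- $\|\nabla g(x)-\nabla g(y)\|^2\le L\langle\nabla g(x)-\nabla g(y),x-y\rangle$ (cocoercivity).
- Gradient steps of size at most $2/L$ are nonexpansive.
- If $g\ge0$, then $\sqrt g$ is $\sqrt{L/2}$-Lipschitz.

Write $\operatorname{av}$ for the average over all $m$ clients. Put

$$b(x;z)=\ell(x;z)-\ell(x_*;z)-\langle\nabla\ell(x_*;z),x-x_*\rangle\ge0 .$$

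Let $b_i(x)$ be its average over the data of client $i$, and let $b(x)=\operatorname{av}b_i(x)$. Since $\nabla F(x_*)=0$, the population mean of $b(x;z)$ is $F(x)-F(x_*)$.

**Proof of Theorem 2.** Let $\omega$ contain the tuner's coins, the cohorts, and an infinite array of uniform indices from which all minibatches are read.

Given $I$, put $w_{ij}=0$ for deleted examples and $w_{ij}=1/(1-p)$ for the others. The *replay* $x'_t$ is FedAvg started at $x_0$, with the same $\omega$ and the same realized schedule, on the losses

$$w_{ij}\,\ell(x;z_{ij})+(1-w_{ij})\langle\nabla F_i(x_*),x\rangle .$$

These losses are convex and $\frac43L$-smooth, and they do not involve the deleted examples. Lemma 3 below gives $\mathbb E\|x_R-x_R'\|^2\le CpV$. Replaying every schedule in $\Theta$ produces a list of at most $|\Theta|$ points that contains $x'_R$.

To obtain the other value of $H$, we round. By nonexpansiveness, a local step increases the distance to $x_*$ by at most $\eta_t$ times the norm of its gradient at $x_*$. So all true iterates lie within $\Gamma D$ of $x_*$, and all replayed iterates lie within $\frac43\Gamma D$. Replayed gradients therefore have norm at most

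$$\tfrac43(\sigma+\zeta)+\tfrac{16}9L\Gamma D\le4\nu\Gamma D/T .$$

Lower each $\eta_t$ so that $\tau_t$ is rounded down to a multiple of $T/(4\nu^2\Gamma R)$. By nonexpansiveness, this moves $x'_R$ by at most $D/\nu$. There are at most $(5\nu^2\Gamma RJ)^R$ rounded schedules. In either case, Theorem 1 applies with $\mathbb E\rho_p^2\le CpV$ for $p\ge1/\nu$.

Use it with $\phi=\sqrt{b}$, $\beta=\sqrt{L/2}$, $\delta=1/(\nu\Gamma^2)$, and $\epsilon/12$ in place of $\epsilon$. Square the conclusion, using $(r+s)^2\le(1+\epsilon/3)r^2+(1+3/\epsilon)s^2$, and take expectations. Lemma 2 gives $\mathbb E\|x_R-x_*\|^2\le96V$. The failure event contributes at most $\delta L\Gamma^2D^2/2\le LV/\nu$. Hence

$$\mathbb E[F(x_R)-F(x_*)]\le(1+\epsilon)\,\mathbb E\,b(x_R)+C\epsilon^{-3}\mathcal P.\tag{3}$$

Finally, $b(x_R)=f(x_R)-f(x_*)-\langle\nabla f(x_*),x_R-x_*\rangle$, and $\mathbb E\|\nabla f(x_*)\|^2\le\sigma^2/\nu\le V/T^2$. By Cauchy–Schwarz, the inner product has expected absolute value at most $10V/T$. ∎

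The next lemma compares two runs. We let every client perform its local steps and draw the cohort afterwards, which does not change the process. We write $\mathbb E_t$ for expectation given $S$, $I$, the tuner's coins and all earlier rounds.

**Lemma 1.** *Suppose that in round $t$,*

$$d^{i,0}=d_t,\qquad d^{i,k+1}=d^{i,k}-\eta_t(u^{i,k}+s^{i,k}),\qquad\|u^{i,k}\|^2\le\tfrac43L\langle u^{i,k},d^{i,k}\rangle,$$

*and that $d_{t+1}$ is the cohort average of $d^{i,K_t}$. Write $s^{i,k}=\bar s^{i,k}+\xi^{i,k}$, where $\bar s^{i,k}$ is the conditional mean before step $k$. Suppose that the $\xi^{i,k}$ are conditionally independent across clients. Define*

$$E_t=\eta_t\sum_{k<K_t}\operatorname{av}\langle u^{i,k},d^{i,k}\rangle,$$

$$\Psi_t=\eta_t\sum_{k<K_t}\Big(T\|\operatorname{av}\bar s^{i,k}\|^2+\kappa_t\tau_t\operatorname{av}\|\bar s^{i,k}\|^2+\big(\tfrac1m+\kappa_t\big)\eta_t\operatorname{av}\|\xi^{i,k}\|^2\Big).$$

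*Then*

$$\mathbb E\|d_R\|^2+\tfrac13\,\mathbb E\sum_tE_t\le3\|d_0\|^2+96\,\mathbb E\sum_t\Psi_t .$$

**Proof.** We drop the index $t$ from the hyperparameters. Put $a^{i,k}=\eta\sum_{l<k}s^{i,l}$ and $y^{i,k}=d^{i,k}+a^{i,k}$, so that $y^{i,k+1}=y^{i,k}-\eta u^{i,k}$. Young's inequality gives

$$\|y^{i,k+1}\|^2\le\|y^{i,k}\|^2-2\eta\langle u^{i,k},d^{i,k}\rangle+\eta\Big(\eta+\frac1{8L}\Big)\|u^{i,k}\|^2+8L\eta\|a^{i,k}\|^2 .$$

Write $\operatorname{av}_C$ for the cohort average. Let $a=\operatorname{av}_Ca^{i,K}$ and $y=\operatorname{av}_Cy^{i,K}=d_t-\eta\sum_k\operatorname{av}_Cu^{i,k}$. Since $d_{t+1}=y-a$, Young's and Jensen's inequalities give

$$\|d_{t+1}\|^2\le\operatorname{av}_C\|y^{i,K}\|^2-2\langle d_t,a\rangle+\frac{\eta}{8L}\sum_k\operatorname{av}_C\|u^{i,k}\|^2+(1+8L\tau)\|a\|^2 .$$

We combine these two bounds using three observations:

- $(\eta+\frac1{4L})\|u^{i,k}\|^2\le\frac53\langle u^{i,k},d^{i,k}\rangle$.
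- $1+8L\tau\le9+8L\eta(K-1)$.
- The mean of $\|a\|^2$ over cohorts is at most $\operatorname{av}\|a^{i,K}\|^2$, and also at most $\|\operatorname{av}a^{i,K}\|^2+\pi\operatorname{av}\|a^{i,K}\|^2$.

The result is

$$\mathbb E_t\big[\|d_{t+1}\|^2+\tfrac13E_t\big]\le\|d_t\|^2-2\,\mathbb E_t\langle d_t,\operatorname{av}a^{i,K}\rangle+9\,\mathbb E_t\|\operatorname{av}a^{i,K}\|^2+16\kappa\max_{k\le K}\mathbb E_t\operatorname{av}\|a^{i,k}\|^2 .$$

By Cauchy–Schwarz and the orthogonality of martingale differences,

$$-2\,\mathbb E_t\langle d_t,\operatorname{av}a^{i,K}\rangle\le\frac\tau T\|d_t\|^2+T\eta\,\mathbb E_t\sum_{l<K}\|\operatorname{av}\bar s^{i,l}\|^2,$$

$$\mathbb E_t\|\operatorname{av}a^{i,K}\|^2\le2\eta\,\mathbb E_t\sum_{l<K}\Big(\tau\|\operatorname{av}\bar s^{i,l}\|^2+\frac\eta m\operatorname{av}\|\xi^{i,l}\|^2\Big),$$

$$\mathbb E_t\operatorname{av}\|a^{i,k}\|^2\le2\eta\,\mathbb E_t\sum_{l<K}\operatorname{av}\big(\tau\|\bar s^{i,l}\|^2+\eta\|\xi^{i,l}\|^2\big).\tag{4}$$

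Therefore

$$\mathbb E_t\big[\|d_{t+1}\|^2+\tfrac13E_t\big]\le(1+\tau_t/T)\|d_t\|^2+32\,\mathbb E_t\Psi_t .$$

Multiply by $\exp(-\sum_{r\le t}\tau_r/T)$. This weight lies in $[1/e,1]$ and is known at the start of round $t$. Taking expectations and summing over $t$ proves the claim. ∎

**Lemma 2.** *Let $e_i(x)=\langle\nabla f_i(x)-\nabla f_i(x_*),x-x_*\rangle$. Then*

$$\mathbb E\|x_R-x_*\|^2\le96V,\qquad\mathbb E\sum_{t,k}\eta_t\operatorname{av}e_i(x_t^{i,k})\le288V .$$

**Proof.** Apply Lemma 1 with

$$d^{i,k}=x_t^{i,k}-x_*,\qquad u^{i,k}=g_t^{i,k}(x_t^{i,k})-g_t^{i,k}(x_*),\qquad s^{i,k}=g_t^{i,k}(x_*).$$

Cocoercivity gives the condition on $u^{i,k}$, and the conditional mean of $\langle u^{i,k},d^{i,k}\rangle$ is $e_i(x_t^{i,k})$. We have $\bar s^{i,k}=\nabla f_i(x_*)$, and $\|\xi^{i,k}\|^2$ has conditional mean at most $\sigma^2/B_t$. Also $\mathbb E\|\nabla f(x_*)\|^2\le\sigma^2/\nu$ and $\mathbb E\|\nabla f_i(x_*)\|^2\le\zeta^2+\sigma^2/n$. Since Assumption 3 holds for every schedule, $\mathbb E\sum_t\Psi_t\le V-D^2$. ∎

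**Lemma 3.** *The replay satisfies $\mathbb E\|x_R-x'_R\|^2\le CpV$.*

**Proof.** Let $g$ and $g'$ be the true and replayed minibatch gradients at a local step, and let $x$ and $x'$ be the two local iterates. Apply Lemma 1 with $d=x-x'$, $u=g'(x)-g'(x')$ and $s=g(x)-g'(x)$. Then $s$ is the minibatch average of $(1-w_{ij})v_{ij}$, where

$$v_{ij}=\nabla\ell(x_t^{i,k};z_{ij})-\nabla F_i(x_*).$$

By Assumption 2 and cocoercivity,

$$M_i:=\frac1n\sum_j\|v_{ij}\|^2\le2\sigma^2+2Le_i(x_t^{i,k}).$$

The variables $1-w_{ij}$ are independent and centered, with variance $q=p/(1-p)$. They are also independent of the true run, including its schedule. Averaging over them and over the current minibatch bounds the three squared norms in $\Psi_t$ by $q\operatorname{av}M_i/\nu$, $qM_i/n$ and $qM_i/B_t$, respectively. Thus

$$\mathbb E\sum_t\Psi_t\le q\,\mathbb E\sum_{t,k}\eta_t\lambda_t\big(2\sigma^2+2L\operatorname{av}e_i(x_t^{i,k})\big),\qquad\lambda_t=\frac T\nu+\frac{\kappa_t\tau_t}n+\Big(\frac1m+\kappa_t\Big)\frac{\eta_t}{B_t}.$$

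By (2), $\sigma^2\sum_t\tau_t\lambda_t\le V$. By Assumption 3, $\kappa_tL\tau_t\le L\tau_t+(L\tau_t)^2\le2\min\{n,K_tB_t\}$, so $L\lambda_t\le6$. Lemma 2 now gives $\mathbb E\sum_t\Psi_t\le CpV$. Since $d_0=0$, the claim follows. ∎

**Proof of Corollary 2.1.** We use the quantities from the proof of Lemma 2. We have $b_i(x_t)\le2b_i(x_t^{i,k})+L\|x_t^{i,k}-x_t\|^2$, and $b_i\le e_i$ by convexity. Moreover,

$$\|x_t^{i,k}-x_t\|^2\le2L\tau_t\eta_t\sum_{l<K_t}\langle u^{i,l},d^{i,l}\rangle+2\|a^{i,k}\|^2 .$$

Multiply the first inequality by $\eta_t$, sum over $k$, and average over clients. Using $L\tau_t\le1$, $a^{i,0}=0$ and (4), we get $\tau_tb(x_t)\le4\,\mathbb E_t[E_t+\Psi_t]$. Hence $\mathbb E\sum_t\tau_tb(x_t)\le CV$.

Now let the tuner draw a uniform time in $[0,T/2)$. From the round containing that time onward, it sets every learning rate to zero. This is again a tuner satisfying Assumption 3, and $H$ grows by at most $\log R$. Its output has expected $b$-value at most $CV/T$, and its mean over the uniform time is $\bar x$. Apply (3) with $\epsilon=1$, and then the convexity of $F$. ∎

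## Appendix C: Proofs for Section 5

**Proof of Theorem 3.** Put

$$\tau=\frac TR\le1,\qquad R_0=\lfloor R/4\rfloor\ge\frac R5,\qquad\beta=\frac{\tau^2}{\sqrt T},\qquad r_0=\frac{16\beta}\tau,\qquad\mu=10^{-3}.$$

Let $d$ be the largest integer with $(2d+1)2^d\le R_0$, and let $N=2^d$. Then $N\ge cR/\log R$. The hypothesis on $R$ gives $\beta^2=\tau^3/R\ge1/\nu$, and $N\le R$ gives $\beta^2N\le1$. Standard basis vectors are written $\mathbf e$.

*Step 1: data and check bits.* An example is a uniform element $z$ of $\{\pm\mathbf e_1,\dots,\pm\mathbf e_{\nu^2}\}$, together with its client's sign $\varsigma$. Half of the clients have $\varsigma=1$ and the others have $\varsigma=-1$.

Let $\mathcal S$ be the family of sets of $\nu$ such vectors $z$ with distinct indices. The vectors in the sample form a member of $\mathcal S$ with probability at least $1/2$. We then write $S\in\mathcal S$. For $U\in\mathcal S$, let $\varphi_U=\nu^{-1/2}\sum_{z\in U}z$, which is a unit vector.

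Put $r=N/(17\log(4\nu^3))$. Call distinct $U,U'\in\mathcal S$ *neighbors* if $|U\setminus U'|<r$. Each $U$ has at most $(4\nu^3)^r=e^{N/17}$ neighbors.

A *word* is a vector in $\{0,1\}^N$ with exactly $N/2$ ones. By Hoeffding's inequality for sampling without replacement, at most a fraction $e^{-N/16}$ of all words have inner product above $3N/8$ with a given word. We can therefore assign words $\chi(U)$ greedily, so that $\langle\chi(U),\chi(U')\rangle\le3N/8$ for all neighbors.

Let $\psi_U=(\mu\varphi_U,\beta\chi(U))$ and $g=\mu^2r/\nu\le1$. The vectors $\psi_U$ have a common norm, which is at most $1$. For $U\ne U'$,

$$\langle\psi_U,\psi_U-\psi_{U'}\rangle\ge\min\{\mu^2r/\nu,\ \beta^2N/8\}=g.\tag{5}$$

Indeed, both blocks contribute nonnegatively. The first supplies the bound for non-neighbors, and the second supplies it for neighbors.

*Step 2: the loss.* The model is $x=(v,X)$, where $v\in\mathbb R$ and $X=(w,y,y',q,o)$. The blocks of $X$ are:

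- an address $w\in\mathbb R^d$;
- a record $y\in\mathbb R^{\nu^2}$ and its copy $y'\in\mathbb R^{\nu^2}$;
- a memory $q\in\mathbb R^N$, indexed by $\alpha\in\{\pm1\}^d$;
- an output $o\in\mathbb R^{\mathcal S}$.

There are $A=4d+3$ *instructions*. Instruction $a\in\{1,\dots,A\}$ has the learning rate $\eta_a=\frac\tau8(1+a/A)\in(\tau/8,\tau/4]$ and a finite set $\mathcal M_a$ of *moves*. Each move is zero outside the blocks listed below.

| Instruction | Blocks | Moves |
|---|---|---|
| Load ($2d$ instructions) | $w$ | one of $\pm r_0\mathbf e_j$ |
| Erase ($2d$ instructions) | $w$ | one of $\pm(r_0-\beta)\mathbf e_j$ |
| Write | $(w,q)$ | $\beta(-\alpha,\mathbf e_\alpha)$ for all $\alpha$ |
| Copy | $(y,y')$ | $\frac{\mu}{R_0}(-\varphi_U,\varphi_U)$ for all $U\in\mathcal S$ |
| Decode | $((y',q),o)$ | $\frac1{100R_0}(-\psi_U,\sqrt g\,\mathbf e_U)$ for all $U\in\mathcal S$ |

Let $\mathcal X$ be the set of $X$ with $\|w\|_\infty\le r_0$, $\|q\|_\infty\le\beta$, $\|y'\|\le1$, $\|o\|\le1$, and $|\langle\varphi_U,y\rangle|\le1$ for all $U$.

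For a move $\Delta$ and $X\in\mathcal X$, the norm $\|\Delta\|/\eta_a$ is $O(\sqrt{d/T})$ in the first three rows and $O(1/T)$ in the last two. Likewise, $|\langle\Delta,X\rangle|/\eta_a$ is $O(d/T)$ in the first three rows and $O(1/T)$ in the last two. So there is $Q=Cd/T$ such that

$$|\langle\Delta',X+\Delta/\eta_a\rangle|/\eta_{a'}\le Q\tag{6}$$

for all $X\in\mathcal X$, $\Delta'\in\mathcal M_{a'}$ and $\Delta\in\{0\}\cup\operatorname{conv}\mathcal M_a$.

Set $\zeta=32A\sqrt Q/\tau$ and $c_a=\eta_a\zeta/2$. Distinct numbers among $0,\pm c_1,\dots,\pm c_A$ then differ by at least $2\sqrt Q$. Define

$$h_0(v,X)=\max\Big\{0,\ \max_{a,\ \Delta\in\mathcal M_a,\ \pm}\Big(\pm c_av-\frac{c_a^2}2-\frac{\langle\Delta,X\rangle}{\eta_a}\Big)\Big\}.$$

Let $h(x)=\min_{x'}\{h_0(x')+\frac12\|x-x'\|^2\}$ be its Moreau envelope. It is nonnegative, convex and $1$-smooth, and $\nabla h(x)=G$ exactly when $G\in\partial h_0(x-G)$. With $\sigma=\sqrt\nu/T$, the loss is

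$$\ell(x;z,\varsigma)=h(x)-\varsigma\zeta v-\sigma\langle z,y\rangle+\frac12\sum_{U\not\ni z}o_U^2 .$$

It is convex and $2$-smooth. The linear terms cancel in $F$, so $F\ge0=F(0)$. Take $x_0=x_*=0$. Assumption 2 then holds with this $\sigma$ and $\zeta$, and with $D=1$.

*Step 3: a round executes an instruction.* Suppose that the server has $v=0$ and that the iterates stay in $\mathcal X$. By Lemma 4 below, $h$ does not affect the first local step. With learning rate $\eta_a$, that step takes each client to $v=2\varsigma c_a$. In the second step, $h$ adds to $X$ the unique $\bar\Delta\in\operatorname{conv}\mathcal M_a$ that satisfies

$$\langle\Delta-\bar\Delta,\ X+\bar\Delta/\eta_a\rangle\ge0\quad\text{for all }\Delta\in\mathcal M_a,\tag{7}$$

where $X$ is the client's current local state. The $v$-coordinates cancel at the server, both for $K=1$ and for $K=2$.

The data affect only $y$ and $o$. In each local step, $y$ gains $\eta\sigma$ times the mean of the client's vectors $z$. Each $o_U$ is multiplied by $1-\eta p_{i,U}$, where $p_{i,U}$ is the fraction of client $i$'s examples that lie outside $U$.

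*Step 4: the search space.* There is one schedule for each word $\chi$. Instruction rounds use $K=2$. The phases are as follows.

1. Run $R_0$ rounds with $K=1$ and $\eta=\tau/2$.
2. For each $\alpha$ with $\chi_\alpha=1$, load $w=r_0\alpha$ in $d$ rounds, write once, and erase $w$ in $d$ rounds. Follow each instruction $a$ by a round with $K=1$ and $\eta=\tau/2-2\eta_a$.
3. Run $R_0$ copy rounds.
4. Run $R_0$ decode rounds.

Any unused rounds have $K=1$ and $\eta=0$. The extra rounds in Phase 2 make its duration the same for all words.

At a write round, $w=r_0\alpha$, $q\ge0$ and $q_\alpha=0$. Take $\bar\Delta$ to be the move for $\alpha$. For any other move, the left side of (7) is at least $\beta(2r_0-3\beta/\eta_a)\ge0$. So that move is executed and leaves $w=(r_0-\beta)\alpha$, which is then erased. Phase 2 ends with $w=0$ and $q=\beta\chi$.

By induction, all iterates stay in $\mathcal X$, for every sample and every schedule:

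- The data change $\langle\varphi_U,y\rangle$ by at most $\eta/T$ per step, hence by at most $1/2$ in total.
- Phase 3 moves $y$ and $y'$ by at most $\mu$ more.
- Phase 4 moves $y'$ by at most $\mu/100$ and lowers each $q_\alpha$ by at most $\beta/100$. It keeps $o\ge0$ and $\sum_Uo_U\le\sqrt g/100$.

Every round has duration at most $\tau/2\le1/L$. So Assumption 3 holds with $W_1=0$ and $W_2=R\tau^3/8$. We have $\zeta^2W_2=O(d^3)$ and $\sigma^2W_2/n=m\tau/(8R)\le1$. Hence $V\le C\log^3R$.

*Step 5: the matching schedule.* Suppose $S\in\mathcal S$. When Phase 3 starts, $y'=0$ and $y=\lambda_0\varphi_S$, where $\lambda_0\ge1/10$ does not depend on $\chi$.

We show by induction that every copy round executes the move for $S$. At the server, $y-y'=\lambda\varphi_S$ with

$$\lambda\ge\frac1{10}-2\mu\ge80\mu\ge\frac{2\mu}{R_0\eta_a}.$$

After the first local step, $y-y'-2\mu\varphi_S/(R_0\eta_a)$ is therefore a nonnegative combination of elements of $S$. For $z\in S$, we have $\langle\varphi_U,z\rangle\le\nu^{-1/2}=\langle\varphi_S,z\rangle$. This verifies (7). So Phase 3 ends with $y'=\mu\varphi_S$, and the final value of $y$ is the same positive multiple of $\varphi_S$ for every schedule.

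Now take $\chi=\chi(S)$. Phase 4 starts from $(y',q)=\psi_S$ and $o=0$. Suppose that its first $j$ rounds execute the move for $S$. The data do not affect $o_S$. For that move, the relevant blocks of $X+\bar\Delta/\eta_a$ in the next round are

$$\big((1-\lambda)\psi_S,\ \lambda\sqrt g\,\mathbf e_S\big),\qquad\lambda=\frac{j+1/\eta_a}{100R_0}\le\frac1{100}+\frac{2}{5T}\le\frac12 .$$

By (5), the left side of (7) is at least $((1-\lambda)g-\lambda g)/(100R_0)\ge0$ for every $U\ne S$. By induction, the run ends with $o=\sqrt g\,\mathbf e_S/100$.

*Step 6: proof of claim 2.* At server iterates, $h=0$. With $p_U=\frac1m\sum_ip_{i,U}$, the final training loss is

$$f(x_R)=-\frac1T\langle\varphi_S,y\rangle+\frac12\sum_Up_Uo_U^2 .$$

The first term is negative and does not depend on the schedule. The second vanishes for the matching schedule, so it vanishes for every solution of (1). In particular, $f(x_R(\hat\theta))\le0=f(x_*)$.

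For $U\ne S$ we have $p_U>0$. Once $o_U$ is positive at some client, it stays positive at the server, since all factors $1-\eta p_{i,U}$ are positive. So a solution of (1) never gives any weight to a decode move with $U\ne S$, and it ends with $o=\sqrt g\,\mathbf e_S/100$. A fresh example lies outside $S$ with probability at least $1/2$. Hence

$$F(x_R(\hat\theta))-F(x_*)\ge\frac{g}{4\cdot10^4}\ge\frac{cR}{\nu\log^2\nu}.$$

*Step 7: proof of claim 1.* Fix any schedule and any sample, and put $\iota=\sqrt g/(100R_0)$. A decode round replaces the server's $o_U$ by at most $(1-\eta_ap_U)o_U+\iota$. By induction, $p_Uo_U\le\iota/\eta_a\le1/T$. The quantity $b$ in (3) therefore satisfies

$$b(x_R)=\frac12\sum_Up_Uo_U^2\le\frac1{2T}\sum_Uo_U\le\frac1T .$$

Apply (3) with $\epsilon=1$ to the search space $\{\theta\}$, for which $H=0$. Since $V\le C\log^3R$ and $\log\Gamma=O(\log\nu)$, we have $\mathcal P=O(\log^5\nu/\nu)$. This proves claim 1. ∎

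**Lemma 4.** *For $X\in\mathcal X$, we have $h(0,X)=0$ and $\nabla h(0,X)=0$. Moreover, $\nabla h(\pm2c_a,X)=(\pm c_a,-\bar\Delta/\eta_a)$, where $\bar\Delta$ is determined by (7).*

**Proof.** At $(0,X)$, every nonconstant affine piece of $h_0$ is at most $-c_a^2/2+Q<0$, by (6). This gives the first claim.

Condition (7) says that $\bar\Delta$ is the projection of $-\eta_aX$ onto $\operatorname{conv}\mathcal M_a$, so $\bar\Delta$ exists and is unique. By symmetry, take the positive sign. We must show that $(c_a,-\bar\Delta/\eta_a)$ is a subgradient of $h_0$ at $(c_a,X+\bar\Delta/\eta_a)$.

At this point, consider a piece whose slope in $v$ is $s$, where $s=0$ for the constant piece. Its value is $c_a^2/2-(s-c_a)^2/2$, plus a term that has absolute value at most $Q$ by (6). If $s\ne c_a$, then $(s-c_a)^2/2\ge2Q$. So the maximum is attained among the pieces with $s=c_a$. By (7), $\bar\Delta$ is a convex combination of moves whose pieces attain that maximum. ∎
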